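# Controlled Open Quantum Systems Which Reach Only Time-Independent Markovian Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which coherently controlled $N$-level Lindblad equations reach only channels of the form $e^{L}$, with $L$ a single Lindblad generator. For such systems every periodic drive has a Floquet Lindbladian. We treat two regimes.

Firstly, for bounded controls, a controllable Hamiltonian part and sufficiently weak noise, we prove a dichotomy. If the traceless linear parts of the generators generate a Lie algebra of dimension $N^2-1$, then additional white noise of the same order as the given noise makes all reachable channels time-independent Markovian. Otherwise some drive of uniformly bounded duration has no Floquet Lindbladian, and weak white noise cannot repair this.

Secondly, under full unbounded Hamiltonian control and for noise of any strength, the property forces the dissipation to be a reset towards a fixed state $\sigma$. For a qubit it then holds if and only if the Bloch vector of $\sigma$ has length at most $2/\pi$. In dimension $N$ we determine the admissible trace distance between $\sigma$ and the maximally mixed state to within a universal factor. It is of order $1/N$.

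## Introduction

Every propagator of a driven closed quantum system is the exponential of an effective Hamiltonian. For open systems the analogous statement fails, since a time-dependent Lindblad equation [4, 5] can produce a channel which lies on no quantum dynamical semigroup [6]. From the point of view of control, one would like to know which systems are free of this defect *whatever controls are applied*.

In the Lie semigroup approach [2, 1, 3], effective generators are tied to Lie semialgebras. O'Meara [1, Theorem 15] characterises the coherently controlled systems whose Lie wedge is a Lie semialgebra as those whose controls have no effect on the drift. However, the semialgebra property concerns channels near the identity, and it asks for an effective generator inside the system's own wedge. Here we consider *all* reachable channels and admit *any* Lindblad generator.

Related work treats a given channel or a given family of drives. There is a test for a single channel [7], and the corresponding decision problem is NP-hard [8]. Drives without a Floquet Lindbladian were found numerically in particular models [9, 10]. The closest of these works is that of Schnell, Eckardt and Denisov [10], who observed for a damped qubit that the failure persists at very weak dissipation. Other results concern high-frequency expansions [11, 12], commuting generators [13] and the choice of branch of the logarithm [14]. Onorati, Kohler and Cubitt [15] point out that the Lindblad form of a logarithm is very sensitive to perturbations of a gate with degenerate spectrum. We turn this sensitivity into an obstruction which is valid for all branches at once. To our knowledge, the question quantified over all controls has not been treated before.

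The paper is organised in the following way.

In Section 1 we fix notation and recall the facts we need about Lindblad generators and reachable sets.

In Section 2 we develop two obstructions. The main one says that an effective Hamiltonian must satisfy exactly certain linear relations which the eigenphases of the gate satisfy only modulo $2\pi$. Section 3 computes the logarithms of reset channels and selects a good branch.

Section 4 contains the main results. Theorem 1 is the dichotomy for weak noise. It applies to every controllable Hamiltonian part with a compact control set, including those with a single control of small amplitude. Theorem 2 treats full unbounded Hamiltonian control and arbitrary noise. It shows that only a reset towards a state $\sigma$ is possible, that $\|\sigma-\mathbb 1/N\|_1\le\frac2\pi\sin\frac\pi N$ is necessary, and that $\|\sigma-\mathbb 1/N\|_1\le\frac1{(4+\pi)N}$ is sufficient. For $N=2$ the necessary bound is also sufficient.

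In Section 5 we give examples and state what remains open.

## 1 Background

### 1.1 Lindblad Generators and Reset Noise

Let $N\ge2$ and $n:=N^2-1$, and let $\mathcal V\subset\mathfrak{her}(N)$ be the space of traceless Hermitian matrices. Superoperators carry the operator norm induced by the Hilbert–Schmidt product and are extended complex linearly when needed. The trace norm of a matrix is denoted by $\|\cdot\|_1$.

The Lindblad–Kossakowski algebra $\mathfrak g^{LK}$ consists of all linear maps $\mathfrak{her}(N)\to\mathcal V$. The wedge $\mathfrak w^{LK}\subset\mathfrak g^{LK}$ consists of the maps

$$L\rho=X_H\rho+\sum_j\Big(V_j\rho V_j^\dagger-\tfrac12\{V_j^\dagger V_j,\rho\}\Big),\qquad X_H:=-\mathrm i\,\mathrm{ad}_H , \tag{1.1}$$

with $H$ Hermitian. The time-independent Markovian channels form the set $\mathbf{TIM}:=\exp\mathfrak w^{LK}$. We call the restriction of a generator or a channel to $\mathcal V$ its *linear part*, and we put

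$$L^\circ:=L|_{\mathcal V}-\tfrac1n(\operatorname{Tr}L)\,\mathrm{id}\in\mathfrak{sl}(\mathcal V).$$

Let $\mathfrak k:=\mathrm{ad}_{\mathfrak{su}(N)}$ and $\mathbf K:=\mathrm{Ad}_{SU(N)}$, acting on $\mathfrak{her}(N)$ or on $\mathcal V$. There is a $\mathbf K$-invariant orthogonal decomposition

$$\mathfrak{sl}(\mathcal V)=\mathfrak k\oplus\mathfrak q .$$

By Schur's lemma, no non-zero element of $\mathfrak{sl}(\mathcal V)_{\mathbb C}$ commutes with $\mathfrak k$. For $h\in\mathbb R^N$ we write $X_h:=X_{\operatorname{diag}h}$.

For a Hermitian matrix $\sigma$ of trace one, let $\Delta_\sigma\rho:=\sigma\operatorname{tr}\rho-\rho$. We call $\Delta:=\Delta_{\mathbb 1/N}$ *white noise*. A generator $X_H+\gamma\Delta_\sigma$ with $\gamma\ge0$ and $\sigma\ge0$ is called *reset noise*.

**Lemma 1.1.**

*(a) Every $L\in\mathfrak w^{LK}$ satisfies $\operatorname{Tr}L\le0$ and can be written as $X_H+\Gamma$ with $\|\Gamma\|\le\frac2N|\operatorname{Tr}L|$.*

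*(b) There is $c_N>0$ such that $X_H+s\Delta+E\in\mathfrak w^{LK}$ whenever $E\in\mathfrak g^{LK}$ and $\|E\|\le c_Ns$.*

*(c) An element $L\in\mathfrak w^{LK}$ is reset noise if and only if $L^\circ\in\mathfrak k$. For $s>0$, one has $X_H+s\Delta_\tau\in\mathfrak w^{LK}$ if and only if $\tau\ge0$.*

*Proof.* (a) After changing $H$, the $V_j$ in Eqn. (1.1) are traceless. Then $\operatorname{Tr}L=-N\sum_j\operatorname{tr}V_j^\dagger V_j$, while the dissipative term has norm at most $2\sum_j\operatorname{tr}V_j^\dagger V_j$ (cf. [6]).

(b) By [4], each element of $\mathfrak g^{LK}$ has a Hermitian GKS-matrix. This matrix depends linearly on the element, vanishes on $\mathfrak k$, and is positive semidefinite exactly on $\mathfrak w^{LK}$. The GKS-matrix of $\Delta$ is a positive multiple of the identity.

(c) If $L^\circ=X_H$, then $L\rho=X_H\rho+B\operatorname{tr}\rho-(\operatorname{tr}B)\rho$ for a Hermitian $B$. For orthonormal vectors $\phi,\psi$ we have $\langle\phi|L(|\psi\rangle\langle\psi|)|\phi\rangle=\langle\phi|B|\phi\rangle$. Hence $L\in\mathfrak w^{LK}$ forces $B\ge0$. Conversely, $\Delta_\tau^\circ=0$, and for $\tau\ge0$ the map $\Delta_\tau$ is a channel minus the identity and so lies in $\mathfrak w^{LK}$. □

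### 1.2 Control Systems and Words

We consider the system

$$(\Sigma)\qquad\dot\Phi=L_{u(t)}\Phi,\quad\Phi(0)=\mathrm{id},\qquad L_u:=X_{H(u)}+D,\quad H(u):=H_d+\sum_{j=1}^mu_jH_j .$$

The *noise* $D$ is any element of $\mathfrak w^{LK}$. The controls are piecewise constant with values in a set $\Omega\subseteq\mathbb R^m$. Let $\mathbf P_\Sigma(T)$ be the set of channels reached in time at most $T$, and let $\mathbf P_\Sigma:=\bigcup_T\mathbf P_\Sigma(T)$. Our question is when $\mathbf P_\Sigma\subseteq\mathbf{TIM}$.

Following [1], we say that $(\Sigma)$ satisfies *condition (H)* if $\Omega=\mathbb R^m$ and $X_{H_1},\dots,X_{H_m}$ generate $\mathfrak k$. We define the *reduced system algebra* by

$$\mathfrak s_\Sigma:=\langle L_u^\circ\mid u\in\Omega\rangle_{\mathsf{Lie}}\subseteq\mathfrak{sl}(\mathcal V).$$

It does not change when white noise is added to $D$.

Let $A_1,\dots,A_r$ generate the Lie algebra of a connected Lie group $\mathbf G$. A *word* in the $A_i$ is a map

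$$w(t)=e^{t_pA_{i_p}}\cdots e^{t_1A_{i_1}},\qquad t\in(0,\infty)^p,$$

and $|t|:=\sum_jt_j$ is the *duration*. We use two classical facts [16, 17].

**(C1)** For every $T>0$, some word is a submersion into $\mathbf G$ at a point $t$ with $|t|<T$.

**(C2)** If $\mathbf G$ is compact, then every element of $\mathbf G$ is a value of a word.

## 2 General Theory of Obstructions to a Lindblad Logarithm

### 2.1 Resonances

Every $Y\in\mathfrak{gl}(\mathcal V)_{\mathbb C}$ has a weight decomposition $Y=\sum_\nu Y_\nu$. Here $\nu\in\mathbb Z^N$, $\sum_j\nu_j=0$, and $[X_h,Y_\nu]=-\mathrm i(\nu\cdot h)Y_\nu$ for all $h\in\mathbb R^N$. Call $\theta\in\mathbb R^N$ *regular* if its entries are distinct modulo $2\pi$.

In the next lemma the generators $L_k$ are not assumed to be bounded.

**Lemma 2.1.** *Let $\theta$ be regular and $\mathcal U:=e^{X_\theta}$. Suppose that $L_k\in\mathfrak w^{LK}$ satisfy*

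$$e^{L_k}|_{\mathcal V}=c_k\,S_k\,\mathcal U\big(\mathrm{id}+\delta_kY+o(\delta_k)\big)S_k^{-1}, \tag{2.1}$$

*where $c_k\to1$ are scalars, $S_k\to\mathrm{id}$ in $GL(\mathcal V)$, and $0<\delta_k\to0$. Then there is $h\in\theta+2\pi\mathbb Z^N$ such that*

$$Y_\nu\ne0\ \text{ and }\ \nu\cdot\theta\in2\pi\mathbb Z\quad\Longrightarrow\quad\nu\cdot h=0 .$$

*Proof.* Taking determinants gives $\operatorname{Tr}L_k\to0$. By Lemma 1.1(a), $L_k=X_{H_k}+\Gamma_k$ with $\Gamma_k\to0$. Since $X_{H_k}$ is skew-adjoint, the Dyson series gives $\|e^{L_k}-e^{X_{H_k}}\|\le e^{\|\Gamma_k\|}-1$. Hence $e^{X_{H_k}}\to\mathcal U$. After adding scalars to the $H_k$, we have $e^{-\mathrm iH_k}\to e^{-\mathrm i\operatorname{diag}\theta}$. The limit has simple spectrum, so

$$H_k=W_k\operatorname{diag}\big(h^k+o(1)\big)W_k^\dagger$$

with unitaries $W_k\to\mathbb 1$ and $h^k\in\theta+2\pi\mathbb Z^N$. We conjugate $L_k$ by $\mathrm{Ad}_{W_k}^{-1}$ and absorb this into $S_k$. Thus we may assume that $L_k=X_{h^k}+o(1)$.

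We now work on $\mathcal V_{\mathbb C}$. Each eigenspace of $X_{h^k}$ is a sum of some of the lines $\mathbb CE_{jl}$, $j\ne l$, and possibly the space of traceless diagonal matrices. There are finitely many possibilities. Along a subsequence, the family of spectral projections of $X_{h^k}$ is therefore independent of $k$. Let $h$ be one of these $h^k$ and let $P$ be one of these projections.

All eigenvalues of all the $X_{h^k}$ lie in the fixed set $\{-\mathrm i(\theta_j-\theta_l)\}_{j,l}+2\pi\mathrm i\mathbb Z$. Distinct points of this set are at least $3\varrho$ apart for some $\varrho>0$. Consider the circle of radius $\varrho$ around the eigenvalue of $X_{h^k}$ which belongs to $P$. By normality, the resolvent of $X_{h^k}$ has norm $1/\varrho$ on this circle. Hence the Riesz projections $Q_k$ of $L_k$ for these circles converge to $P$.

Write $\mathcal U=\sum_\zeta\zeta\,\Pi_\zeta$ for the spectral decomposition. Choose a polynomial $p$ with $p(\zeta)=0$ and $p'(\zeta)=1/\zeta$ at every eigenvalue $\zeta$. The divided differences of $p$ between distinct eigenvalues vanish, so $p(\mathcal U+E)=\sum_\zeta\zeta^{-1}\Pi_\zeta E\,\Pi_\zeta+O(\|E\|^2)$. Eqn. (2.1) then gives

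$$\delta_k^{-1}\,p\big(c_k^{-1}e^{L_k}\big)\longrightarrow\bar Y:=\sum_\zeta\Pi_\zeta Y\,\Pi_\zeta=\sum_{\nu\cdot\theta\in2\pi\mathbb Z}Y_\nu .$$

The left side commutes with $Q_k$, so $\bar Y$ commutes with $P$. As $P$ was arbitrary, $[X_h,\bar Y]=0$, which is the claim. □

We say that a $\mathbf K$-invariant subspace $\mathfrak m\subseteq\mathfrak q$ is *obstructed* if there are a regular $\theta$ and weights $\nu,\nu'$ of $\mathfrak m_{\mathbb C}$ such that

$$\nu\cdot\theta,\ \nu'\cdot\theta\in2\pi\mathbb Z\qquad\text{and}\qquad e_1-e_2\in\operatorname{span}_{\mathbb R}\{\nu,\nu'\}. \tag{2.2}$$

In that case Eqn. (2.1) cannot hold with $Y_\nu\ne0\ne Y_{\nu'}$. Indeed, Lemma 2.1 would give $h_1=h_2$, contradicting regularity.

**Lemma 2.2.** *Let $\mathfrak m\ne0$ be a $\mathbf K$-invariant subspace of $\mathfrak q$. Then $\mathfrak m$ is obstructed, or $\mathfrak k$ and $\mathfrak m$ together generate $\mathfrak{sl}(\mathcal V)$.*

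*Proof.* The set of weights of $\mathfrak m_{\mathbb C}$ is invariant under permutations of the coordinates. Each weight is zero, a root $e_j-e_l$, or a sum of two roots. If some weight is neither zero nor a root, then one row of the following table satisfies Eqn. (2.2). The omitted entries of $\nu,\nu'$ are zero, and those of $\theta$ are chosen to make it regular.

| $\nu$ | $\nu'$ | $\theta$ |
|---|---|---|
| $(2,-2)$ | $(2,-2)$ | $(0,\pi)$ |
| $\pm(2,-1,-1)$ | $\pm(-1,2,-1)$ | $(0,\frac{2\pi}3,\frac{4\pi}3)$ |
| $(1,-1,1,-1)$ | $(1,-1,-1,1)$ | $(0,\pi,\frac\pi2,\frac{3\pi}2)$ |

Suppose instead that all weights are zero or roots. Then every irreducible summand of $\mathfrak m_{\mathbb C}$ is trivial or adjoint, and Schur's lemma excludes the trivial one. Thus $\mathfrak k_{\mathbb C}\oplus\mathfrak m_{\mathbb C}$ contains at least two copies of the adjoint representation.

The invariant trilinear forms on $\mathfrak{sl}(N,\mathbb C)$ are spanned by $\operatorname{tr}(ABC)$ and $\operatorname{tr}(BAC)$ [20]. Hence the equivariant linear maps $\mathfrak{sl}(N,\mathbb C)\to\mathfrak{gl}(\mathcal V)_{\mathbb C}$ are spanned by $A\mapsto\mathrm{ad}_A$ and $A\mapsto l_A$, where

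$$l_AZ:=AZ-\tfrac1N\operatorname{tr}(AZ)\mathbb 1 .$$

It follows that these two maps are linearly independent and that $\mathfrak k_{\mathbb C}\oplus\mathfrak m_{\mathbb C}$ contains every $l_A$. A direct calculation gives

$$\big([l_A,l_B]-l_{[A,B]}\big)Z=\tfrac1N\big(\operatorname{tr}(AZ)B-\operatorname{tr}(BZ)A\big),$$

and these operators span $\mathfrak{so}(\mathcal V)_{\mathbb C}$. Moreover $2l_A-\mathrm{ad}_A$ is traceless, symmetric for the trace form, and non-zero for some $A$. The traceless symmetric operators form an irreducible $\mathfrak{so}(\mathcal V)_{\mathbb C}$-module, so the generated algebra is all of $\mathfrak{sl}(\mathcal V)$. □

### 2.2 Negative Eigenvalues

A real matrix with a simple negative eigenvalue has no real logarithm, since a logarithm would preserve the real eigenline. This is classical [18], and it was used for Floquet maps in [9, 10]. The property is open. Therefore a channel whose linear part has a simple negative eigenvalue lies outside $\overline{\mathbf{TIM}}$.

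**Lemma 2.3.** *Let $A_1,\dots,A_r$ generate $\mathfrak{sl}(\mathcal V)$, and let $\mathcal R(T)\subseteq SL(\mathcal V)$ be the set of values of words with duration at most $T$. Suppose that $g\in\operatorname{int}\mathcal R(T)$ has a simple non-real eigenvalue $\zeta$ with $\zeta^q<0$ for some $q\in\mathbb N$. Then some element of $\mathcal R(qT)$ has a simple negative eigenvalue.*

*Proof.* We have $g^q\in\operatorname{int}\mathcal R(qT)$. The real plane belonging to $\zeta,\bar\zeta$ has a $g$-invariant complement, and $g^q$ acts on this plane as the scalar $\zeta^q$. Replace this scalar by $\zeta^q\operatorname{diag}(a,1/a)$, where $a\ne1$ is sufficiently close to $1$. □

## 3 Logarithms of Reset Channels

For $s>0$, $\mathcal U\in\mathbf K$ and a Hermitian $\sigma'$ of trace one, define

$$\Phi(s,\mathcal U,\sigma')\rho:=e^{-s}\,\mathcal U\rho+(1-e^{-s})\,\sigma'\operatorname{tr}\rho .$$

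Let $\mathcal C(\sigma)$ be the convex hull of the unitary orbit of $\sigma$. Consider an equation with generators $X(t)+\gamma\Delta_\sigma$, where $X(t)\in\mathfrak k$ and $\gamma>0$. By variation of constants, its propagator at time $t>0$ is

$$\Phi(\gamma t,\mathcal U,\sigma')\quad\text{with}\quad\sigma'\in\mathcal C(\sigma), \tag{3.1}$$

where $\mathcal U$ is the propagator of $X(t)$. In particular $\|\sigma'-\mathbb 1/N\|_1\le\|\sigma-\mathbb 1/N\|_1$.

We shall also use the product formula for the cosine in the form

$$\frac{\sin\pi x}{x(1-x)}=4\prod_{q\ge1}\Big(1-\frac{(1-2x)^2}{(2q+1)^2}\Big),\qquad0<x<1. \tag{3.2}$$

It shows that the left side decreases with $|x-\frac12|$, and hence is at least $\pi$.

**Lemma 3.1.** *Let $s>0$ and let $H$ have eigenvalues $h_j$. Then $\exp(X_H+s\Delta_\tau)=\Phi(s,e^{X_H},\sigma')$ if and only if, in an eigenbasis of $H$,*

$$\tau_{jl}=f_s(h_j-h_l)\,\sigma'_{jl},\qquad f_s(\omega):=\frac{(1-e^{-s})(s+\mathrm i\omega)}{s\,(1-e^{-s-\mathrm i\omega})}. \tag{3.3}$$

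*Moreover $f_s(0)=1$, $f_s(-\omega)=\overline{f_s(\omega)}$, and*

$$|f_s(\omega)|\le\frac{\omega/2}{\sin(\omega/2)}\le\frac1{1-|\omega|/2\pi}\qquad\text{for }0<|\omega|<2\pi. \tag{3.4}$$

*Proof.* Variation of constants gives $(1-e^{-s})\sigma'=s\int_0^1e^{-st}e^{tX_H}\tau\,dt$, which is Eqn. (3.3). With $a=s/2$ and $y=\omega/2$,

$$|f_s(\omega)|^2=\frac{1+y^2/a^2}{1+\sin^2y/\sinh^2a}=\frac{y^2}{\sin^2y}\cdot\frac{y^{-2}+a^{-2}}{\sin^{-2}y+\sinh^{-2}a}.$$

Let $F(z):=\sin^{-2}z-z^{-2}=\sum_{q\in\mathbb Z\setminus\{0\}}(z-q\pi)^{-2}$. The last fraction above is at most one exactly when $F(\mathrm ia)\le F(y)$. Termwise estimation gives $F(\mathrm ia)\le F(0)$. Also $F(0)\le F(y)$, because $F$ is even and convex on $(-\pi,\pi)$. The second inequality in Eqn. (3.4) follows from Eqn. (3.2). □

Call $\mathcal U\in\mathbf K$ *non-resonant* if it has $N^2-N$ distinct eigenvalues different from $1$. These elements form an open dense subset of $\mathbf K$. For them and for small $s$, Lemma 3.1 accounts for all Lindblad logarithms.

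**Lemma 3.2.** *Let $\mathcal U$ be non-resonant and $0<s\le1/N$. If $\Phi(s,\mathcal U,\sigma')=e^L$ with $L\in\mathfrak w^{LK}$, then $L=X_H+s\Delta_\tau$ with $e^{X_H}=\mathcal U$ and $\tau\ge0$.*

*Proof.* Choose a basis in which $\mathcal U=e^{X_\theta}$. The linear part of $L$ commutes with $\mathcal U$. It therefore preserves the space $\mathfrak t$ of traceless diagonal matrices, and for $j\ne l$,

$$LE_{jl}=-(s+\mathrm i\omega_{jl})E_{jl},\qquad\omega_{jl}=-\omega_{lj}\in\theta_j-\theta_l+2\pi\mathbb Z .$$

Since $\operatorname{Tr}L=-ns$, Lemma 1.1(a) gives $L=X_G+\Gamma$ with $\|\Gamma\|<2$. The compression of $X_G$ to $\mathfrak t$ vanishes, so $\|(L+s)|_{\mathfrak t}\|<3$. The exponential of $(L+s)|_{\mathfrak t}$ is the identity, so this operator is diagonalisable with spectrum in $2\pi\mathrm i\mathbb Z$. Hence it is zero.

Taking the inner product of $LE_{jl}$ with $E_{jl}$ gives $|\omega_{jl}-(G_{jj}-G_{ll})|<2$. For distinct indices, $\omega_{ij}+\omega_{jl}+\omega_{li}$ thus lies in $2\pi\mathbb Z\cap(-6,6)=\{0\}$. Therefore $\omega_{jl}=h_j-h_l$ for some $h\in\mathbb R^N$, and $L|_{\mathcal V}=X_h-s$. Now apply Lemma 1.1(c). □

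It remains to find a branch $H$ for which $\tau$ is positive. We place the branch cut by the covering argument behind the Hardy–Littlewood maximal inequality. We then use the Schur test, as in the usual proof of Hilbert's inequality.

**Proposition 3.1.** *Suppose that $\|\sigma'-\mathbb 1/N\|_1\le\frac1{(4+\pi)N}$, or that $N=2$ and $\|\sigma'-\mathbb 1/2\|_1\le\frac2\pi$. Then $\Phi(s,\mathcal U,\sigma')\in\mathbf{TIM}$ for all $s>0$ and $\mathcal U\in\mathbf K$.*

*Proof.* We need $H$ with $e^{X_H}=\mathcal U$ such that Eqn. (3.3) gives $\tau\ge0$.

For $N=2$, choose $|h_1-h_2|\le\pi$. Then $|f_s(h_1-h_2)|\le\pi/2$ by Eqn. (3.4). The Bloch vector of $\sigma'$ has length $\|\sigma'-\mathbb 1/2\|_1\le2/\pi$, so that of $\tau$ has length at most one.

For general $N$, let $A:=N\sigma'-\mathbb 1$ and $a:=\|A\|_1\le1/(4+\pi)$. We may assume that $a>0$. Choose a basis in which $\mathcal U=e^{2\pi X_x}$ with $x_j\in\mathbb R/\mathbb Z$, and put $a_j:=|A|_{jj}$. Then $\sum_ja_j=a$, and $|A_{jl}|\le\sqrt{a_ja_l}$ by the Cauchy–Schwarz inequality. Let $\mu:=\sum_ja_j\delta_{x_j}$.

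There is a point of the circle such that every open arc $I$ containing it satisfies $\mu(I)\le2a|I|$. Otherwise the circle is covered by open arcs with $\mu(I)>2a|I|$, each of them shorter than $\frac12$. A minimal finite subcover covers no point more than twice. This yields the contradiction $2a\le2a\sum|I|<\sum\mu(I)\le2a$.

A common shift of the $x_j$ does not change $\mathcal U$, so we may take this point to be $0$. Choose representatives $x_j\in[0,1)$ and set $h:=2\pi x$. Discard the indices with $a_j=0$, for which the rows and columns of $A$ vanish. Since $\mu(\{0\})=0$, the remaining indices have $d_j:=\min(x_j,1-x_j)>0$.

Split these indices into two classes according to whether $x_j\le\frac12$. Within each class, the indices with $d_l\le y$ have total weight at most $2ay$. For every non-increasing $\varphi\ge0$, it follows that

$$\sum_{l\text{ in one class}}a_l\,\varphi(d_l)\le2a\int_0^{1/2}\varphi(y)\,dy .$$

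Put $\kappa_{jl}:=(1-|x_j-x_l|)^{-1}$. This is at most $2$ within a class and equals $(d_j+d_l)^{-1}$ between the classes. With $b:=\sqrt{2d_j}\le1$ we obtain

$$\sum_l\frac{\kappa_{jl}\,a_l}{\sqrt{d_l}}\le2a\int_0^{1/2}\Big(2+\frac1{d_j+y}\Big)\frac{dy}{\sqrt y}=\frac{4a}{\sqrt{d_j}}\Big(b+\arctan\frac1b\Big)\le\frac{(4+\pi)a}{\sqrt{d_j}},$$

because $b+\arctan(1/b)$ is increasing. The Schur test with the positive vector $(\sqrt{a_l/d_l})_l$ shows that the symmetric matrix $(\kappa_{jl}\sqrt{a_ja_l})$ has operator norm at most $(4+\pi)a\le1$. By Eqns. (3.3) and (3.4), it dominates $N\tau-\mathbb 1$ entrywise in modulus. Hence $N\tau-\mathbb 1$ has operator norm at most one, and $\tau\ge0$. □

## 4 Application to Quantum Control

### 4.1 Controllable Systems with Weak Noise

**Theorem 1.** *Let $\Omega$ be compact and suppose that the $X_{H(u)}$, $u\in\Omega$, generate $\mathfrak k$. There are constants $\varepsilon_0,T,C>0$, depending only on these Hamiltonians, such that the following holds for every $D\in\mathfrak w^{LK}$ with $\varepsilon:=\|D\|\le\varepsilon_0$.*

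*(a) If $\dim\mathfrak s_\Sigma\ne N^2-1$, then some channel in $\mathbf P_\Sigma(T)$ lies outside $\overline{\mathbf{TIM}}$.*

*(b) If $\dim\mathfrak s_\Sigma=N^2-1$, then $\mathfrak s_\Sigma=S\,\mathfrak k\,S^{-1}$ for some $S\in GL(\mathcal V)$ with $\|S-\mathrm{id}\|\le C\varepsilon$. For every $\gamma\ge C\varepsilon$, all channels reached by the system with noise $D+\gamma\Delta$ lie in $\mathbf{TIM}$.*

In case (b) the white noise needed tends to zero with $D$. In case (a), white noise does not help as long as $\|D+\gamma\Delta\|\le\varepsilon_0$, because it leaves $\mathfrak s_\Sigma$ unchanged. The failure in (a) also survives $L^1$-small changes of the control, such as smoothing.

For the proof, choose $u^1,\dots,u^r\in\Omega$ with the same affine hull as $\Omega$, and put $X_i:=X_{H(u^i)}$. Then the $X_i$ generate $\mathfrak k$, and the $X_i+D^\circ$ generate $\mathfrak s_\Sigma$. Define

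$$\partial:\mathfrak q\to\mathfrak q^r,\qquad\partial Z:=([X_i,Z])_i .$$

We first remove as much of the noise as a linear change of coordinates allows. This follows the usual proof that semisimple subalgebras are rigid (cf. [19]).

**Lemma 4.1.** *For small $\varepsilon=\|D\|$ there is $Z\in\mathfrak q$ such that $S:=e^Z$ satisfies*

$$A_i:=S^{-1}(X_i+D^\circ)S=\tilde X_i+R_i,\qquad\tilde X_i\in\mathfrak k,\quad R=(R_i)_i\in\mathfrak q^r,\quad R\perp\partial\mathfrak q .$$

*Here $Z$, $R$ and $\tilde X_i-X_i$ are $O(\varepsilon)$. If $R=0$, then $\mathfrak s_\Sigma=S\,\mathfrak k\,S^{-1}$.*

*Proof.* Regard $R$ as a smooth function of $(Z,D)$. It vanishes at $(0,0)$, and there the derivative of $\partial^*R$ with respect to $Z$ is $\partial^*\partial$. This is invertible, since $\partial$ is injective by Schur's lemma. The implicit function theorem solves $\partial^*R=0$ and gives the estimates. The last claim holds because generating $\mathfrak k$ is an open condition on $(\tilde X_i)_i\in\mathfrak k^r$. □

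**Proposition 4.1.** *There are $\varepsilon_0,T>0$ such that $\|D\|\le\varepsilon_0$ and $R\ne0$ imply both $\dim\mathfrak s_\Sigma>n$ and $\mathbf P_\Sigma(T)\not\subseteq\overline{\mathbf{TIM}}$.*

*Proof.* If the statement fails, there is a counterexample $D_k$ for $\varepsilon_0=1/k$ and $T=k$. It therefore suffices to take any sequence $D_k\to0$ with $R^k\ne0$, and to find a fixed $T$ and a subsequence along which both conclusions hold.

Put $\delta_k:=\|R^k\|\to0$. Along a subsequence, $R^k/\delta_k$ converges to a non-zero vector $R^\infty\perp\partial\mathfrak q$. Thus

$$A_i^k=\tilde X_i^k+\delta_k\big(R_i^\infty+o(1)\big),\qquad\tilde X_i^k\to X_i,\qquad S_k\to\mathrm{id}. \tag{4.1}$$

*Step 1: The first-order system.* Form the semidirect sum $\mathfrak k\ltimes\mathfrak q$, in which $\mathfrak q$ is an abelian ideal. Let $\mathfrak h$ be the subalgebra generated by the pairs $(X_i,R_i^\infty)$. It projects onto $\mathfrak k$, so

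$$\mathfrak m:=\{Y\in\mathfrak q\mid(0,Y)\in\mathfrak h\}$$

is $\mathbf K$-invariant. If $\mathfrak m=0$, then $\mathfrak h$ is the graph of a 1-cocycle $\mathfrak k\to\mathfrak q$. By Whitehead's lemma, every 1-cocycle of a semisimple Lie algebra in a finite-dimensional module is a coboundary. This would give $R^\infty\in\partial\mathfrak q$, which is false. Hence $\mathfrak m\ne0$.

*Step 2: The limit algebra.* Let $\mathfrak s_k$ be the Lie algebra generated by the $A_i^k$. It is conjugate to the reduced system algebra for the noise $D_k$. Along a subsequence, the $\mathfrak s_k$ have constant dimension and converge in the Grassmannian to a Lie algebra $\mathfrak s_\infty$. This contains the $X_i$, and hence $\mathfrak k$.

We claim that $\mathfrak m\subseteq\mathfrak s_\infty$. For a Lie polynomial $f$, write $(f(X),f')$ for its value on the pairs $(X_i,R_i^\infty)$. By Eqn. (4.1),

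$$f(A^k)=f(\tilde X^k)+\delta_k\big(f'+o(1)\big).$$

Given $Y\in\mathfrak m$, choose $f$ with $f(X)=0$ and $f'=Y$. Choose also $f_1,\dots,f_n$ such that the $f_j(X)$ form a basis of $\mathfrak k$. Then $f(\tilde X^k)=\sum_j\alpha_j^kf_j(\tilde X^k)$ with $\alpha_j^k\to0$, and so

$$\mathfrak s_k\ni\delta_k^{-1}\Big(f(A^k)-\sum_j\alpha_j^kf_j(A^k)\Big)\longrightarrow Y .$$

This proves the claim and shows that $\dim\mathfrak s_k>n$. It remains to find a channel outside $\overline{\mathbf{TIM}}$ in each of the two cases of Lemma 2.2.

*Step 3: The case where $\mathfrak m$ is obstructed.* Let $\theta,\nu,\nu'$ be as in Eqn. (2.2), and let $\mathcal U:=e^{X_\theta}$. The Lie group $\mathbf K\ltimes\mathfrak q$ consists of pairs $(g,Y)$, multiplied like the expressions $g(\mathrm{id}+\delta Y)$ modulo $\delta^2$. Let $\mathbf H$ be its connected Lie subgroup with Lie algebra $\mathfrak h$.

A word in the $(X_i,R_i^\infty)$ has the form $(w(t),Y(t))$. By Eqn. (4.1) and Taylor's theorem, the same word in the $A_i^k$ equals

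$$w_k(t)\big(\mathrm{id}+\delta_kY(t)+o(\delta_k)\big), \tag{4.2}$$

locally uniformly in $t$. Here $w_k$ is the corresponding word in the $\tilde X_i^k$.

By (C1), some word is a submersion into $\mathbf H$ at a point $t$. By (C2) for $\mathbf K$, we can append factors to arrange $w(t)=\mathcal U$, and the longer word is still a submersion. Its values at nearby points include $(\mathcal U,Y(t)+Y')$ for all small $Y'\in\mathfrak m$. The linear maps $Y'\mapsto Y'_\nu$ and $Y'\mapsto Y'_{\nu'}$ are non-zero on $\mathfrak m$. After moving $t$ slightly, we may therefore assume in addition that $Y:=Y(t)$ satisfies $Y_\nu\ne0\ne Y_{\nu'}$.

The map $w$ is a submersion into $\mathbf K$ at $t$. The implicit function theorem thus gives points $t^k\to t$ with $w_k(t^k)=\mathcal U$ exactly. Put $T:=|t|+1$. By Eqn. (4.2), for large $k$ the system with noise $D_k$ reaches within time $T$ a channel $\Phi_k$ with linear part

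$$c_k\,S_k\,\mathcal U\big(\mathrm{id}+\delta_kY+o(\delta_k)\big)S_k^{-1},\qquad c_k=e^{|t^k|\operatorname{Tr}D_k/n}\to1 .$$

Suppose that infinitely many $\Phi_k$ lie in $\overline{\mathbf{TIM}}$. Approximating them to within $\delta_k^2$ by elements of $\mathbf{TIM}$ gives Eqn. (2.1). This contradicts Lemma 2.1 and Eqn. (2.2).

*Step 4: The case where $\mathfrak k$ and $\mathfrak m$ generate $\mathfrak{sl}(\mathcal V)$.* By Step 2, $\mathfrak s_k=\mathfrak{sl}(\mathcal V)$. After renumbering and a change of basis, $X_1=X_\eta$ with $\eta_1\ne\eta_2$. Choose $\theta$ with $\theta_1-\theta_2=\pi/2$ and otherwise generic, so that $-\mathrm i$ is a simple eigenvalue of $e^{X_\theta}$. For small $a>0$, the path

$$e^{tX_1}\,e^{X_\theta-aX_1},\qquad0\le t\le2a,$$

has the simple eigenvalue $-\mathrm ie^{-\mathrm i(t-a)(\eta_1-\eta_2)}$. This eigenvalue stays near $-\mathrm i$, and its real part changes sign.

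By (C2), $e^{X_\theta-aX_1}$ is the value of a word in the $X_i$, of duration $T_1$ say. Let $v_k$ be the value of the same word in the $A_i^k$ at the same times. Let $\mathcal R_k$ denote the sets of Lemma 2.3 for the $A_i^k$. By (C1), there are $g_k\in\operatorname{int}\mathcal R_k(1)$ with $g_k\to\mathrm{id}$.

The paths $g_ke^{tA_1^k}v_k$ lie in $\operatorname{int}\mathcal R_k(T_1+2a+1)$ and converge uniformly to the path above. For large $k$, the intermediate value theorem gives a point on the $k$-th path with a simple, non-zero, purely imaginary eigenvalue. We apply Lemma 2.3 with $q=2$ and put $T:=2(T_1+2a+1)$. Then some element of $\mathcal R_k(T)$ has a simple negative eigenvalue. Up to a positive factor and conjugation by $S_k$, it is the linear part of a channel reached within time $T$. This channel lies outside $\overline{\mathbf{TIM}}$. □

*Proof of Theorem 1.* By Lemma 4.1 and Proposition 4.1, for small $\varepsilon$ we have $\dim\mathfrak s_\Sigma=n$ if and only if $R=0$. This gives (a) and the first statement of (b).

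For the second statement, let $R=0$. We may assume that $\gamma>0$, since otherwise $D=0$ and all reachable channels are unitary. The implied constants below are independent of $D$, $\gamma$, the control and the time.

Extend $S$ to $\mathfrak{her}(N)$ by $S\mathbb 1=\mathbb 1$. Then $S$ commutes with $\Delta$. Every $u\in\Omega$ is an affine combination of the $u^i$, so

$$S^{-1}(L_u+\gamma\Delta)S=\tilde X_u+\gamma'\Delta_\sigma .$$

Here the $\tilde X_u\in\mathfrak k$ are uniformly bounded, $\gamma':=\gamma-\operatorname{Tr}D/n\ge\gamma$, and

$$\gamma'(\sigma-\mathbb 1/N)=S^{-1}D(\mathbb 1/N)=O(\varepsilon).$$

By Eqn. (3.1), a channel reached at time $t>0$ has the form $S\,\Phi(s,\mathcal U,\sigma')\,S^{-1}$, where

$$s=\gamma't,\qquad s(\sigma'-\mathbb 1/N)=O(\varepsilon t),\qquad\|\mathcal U-\mathrm{id}\|=O(t).$$

Write $\mathcal U=\mathrm{Ad}_U$. The shortest arc containing the spectrum of $U$ has length at most $2\pi(1-1/N)$, and also at most $\pi\|\mathcal U-\mathrm{id}\|$. Taking the logarithm on this arc gives $H$ with $e^{X_H}=\mathcal U$ and $\|X_H\|=O(t)$. By Eqn. (3.4), all multipliers in Eqn. (3.3) then have modulus at most $N$. Hence $s(\tau-\mathbb 1/N)=O(\varepsilon t)$, and the channel is the exponential of

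$$S(X_H+s\Delta_\tau)S^{-1}=X_H+s\Delta+O(\varepsilon t).$$

Since $s\ge C\varepsilon t$, Lemma 1.1(b) places this generator in $\mathfrak w^{LK}$ once $C$ is large enough. □

Generators obtained in the secular approximation commute with the undriven Hamiltonian dynamics. For such noise no Lie algebra needs to be computed.

**Corollary 4.1.** *Under the assumptions of Theorem 1, let $\Gamma\in\mathfrak w^{LK}$ commute with $X:=X_{H(u)}$ for some $u\in\Omega$. If $\Gamma$ is not reset noise, then $D=\lambda\Gamma$ falls under case (a) for all sufficiently small $\lambda>0$.*

*Proof.* The $\mathfrak q$-component $Q$ of $\Gamma^\circ$ commutes with $X$, and $Q\ne0$ by Lemma 1.1(c). If $R=0$, then $e^{-Z}(X+\lambda\Gamma^\circ)e^Z\in\mathfrak k$, so $\lambda Q+[X,Z]=O(\lambda^2)$. Since $Q\perp[X,Z]$, this gives $Q=O(\lambda)$, which fails for small $\lambda$. □

### 4.2 Systems Satisfying Condition (H)

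With unbounded controls the noise no longer has to be weak, and the obstruction appears at arbitrarily short times.

**Theorem 2.** *Let $(\Sigma)$ satisfy condition (H), with any noise $D\in\mathfrak w^{LK}$.*

*(a) If $D$ is not reset noise, then $\mathbf P_\Sigma(T)\not\subseteq\overline{\mathbf{TIM}}$ for every $T>0$.*

*Now let $D=X_H+\gamma\Delta_\sigma$ with $\gamma>0$, and put $d:=\|\sigma-\mathbb 1/N\|_1$.*

*(b) If $d>\frac2\pi\sin\frac\pi N$, then $\mathbf P_\Sigma(T)\not\subseteq\mathbf{TIM}$ for every $T>0$.*

*(c) If $d\le\frac1{(4+\pi)N}$, or if $N=2$ and $d\le\frac2\pi$, then $\mathbf P_\Sigma\subseteq\mathbf{TIM}$.*

*Proof.* (a) Consider the auxiliary system with Hamiltonians $\sum_jv_jH_j$, $v\in[0,1]^m$, and noise $\lambda(X_{H_d}+D)$. Its reduced algebra contains $\mathfrak k$ and $D^\circ\notin\mathfrak k$. Thus Theorem 1(a) applies for all small $\lambda>0$, with a time $T_0$ independent of $\lambda$. The auxiliary generators are $\lambda L_{v/\lambda}$. Hence $(\Sigma)$ reaches the resulting channel within time $\lambda T_0$.

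(c) This follows from Eqn. (3.1) and Proposition 3.1.

(b) Assume that $\mathbf P_\Sigma(T)\subseteq\mathbf{TIM}$ for some $T>0$ and that $d>0$. We show that $d\le\frac2\pi\sin\frac\pi N$.

Let $p$ be the number of eigenvalues of $\sigma$ which exceed $1/N$, so that $1\le p\le N-1$. Averaging the eigenvalues within these two groups gives a state in $\mathcal C(\sigma)$ with eigenvalues $\frac1N+\frac d{2p}$ and $\frac1N-\frac d{2(N-p)}$. Let $\sigma'$ be its conjugate which is diagonal in the Fourier basis, with the larger eigenvalue on $p$ consecutive frequencies. With indices modulo $N$,

$$\sigma'_{jj}=\frac1N,\qquad|\sigma'_{j+1,j}|=\frac{d\,\sin(\pi p/N)}{2p(N-p)\sin(\pi/N)}\ge\frac d{2(N-1)}, \tag{4.3}$$

where the inequality follows from Eqn. (3.2).

Under condition (H), every element of $\mathbf K$ is a limit of channels reached in arbitrarily short times. By Trotter's formula, $\overline{\mathbf P_\Sigma(T)}$ therefore contains $e^{s\Delta_{\sigma'}}\mathcal U=\Phi(s,\mathcal U,\sigma')$ for all $\mathcal U\in\mathbf K$ and $0<s<\gamma T$. Reachable channels have the form (3.1), and for $s>0$ the three parameters depend continuously on the channel. Hence $\mathbf P_\Sigma(T)$ contains channels $\Phi(s_k,\mathcal U_k,\sigma_k)$ with $\mathcal U_k$ non-resonant and

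$$0<s_k\to0,\qquad\sigma_k\to\sigma',\qquad\mathcal U_k\to e^{X_\theta},\quad\theta_j:=2\pi j/N .$$

By Lemma 3.2, for large $k$ they equal $\exp(X_{G_k}+s_k\Delta_{\tau_k})$ with $e^{X_{G_k}}=\mathcal U_k$ and $\tau_k\ge0$. Since $\theta$ is regular, we can choose eigenbases of the $G_k$ which converge to the standard basis.

The $N$ cyclic differences $h_{j+1}-h_j$ of the corresponding eigenvalues of $G_k$ sum to zero. Each of them is congruent to $2\pi/N+o(1)$ modulo $2\pi$. One of them, say $\omega_k$, thus satisfies $\omega_k\le-2\pi(1-1/N)+o(1)$. The definition of $f_s$ gives

$$\liminf_k|f_{s_k}(\omega_k)|\ge\frac{\pi(N-1)}{N\sin(\pi/N)} .$$

In these eigenbases the diagonal entries of $\tau_k$ tend to $1/N$. By positivity, all its entries have modulus at most $1/N+o(1)$. Eqns. (3.3) and (4.3) now yield

$$\frac{\pi(N-1)}{N\sin(\pi/N)}\cdot\frac d{2(N-1)}\le\frac1N ,$$

which is the required bound. □

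### 4.3 Accessible Systems

If no bound on the duration is needed, Lemma 2.3 gives a negative result for any control set and any noise strength. Its rank assumption holds for the accessible systems of [1], whose system algebra is $\mathfrak g^{LK}$ or its unital subalgebra.

**Proposition 4.2.** *If $\mathfrak s_\Sigma=\mathfrak{sl}(\mathcal V)$ and some $L_u$, $u\in\Omega$, has a non-real eigenvalue, then $\mathbf P_\Sigma\not\subseteq\overline{\mathbf{TIM}}$.*

*Proof.* Choose finitely many generators $A_i=L_{u^i}^\circ$ of $\mathfrak s_\Sigma$ such that $A_1$ has a non-real eigenvalue. Then so does $e^{tA_1}$ for small $t>0$. By (C1), some point of $\operatorname{int}\mathcal R(t+1)$ close to $e^{tA_1}$ has a non-real eigenvalue too. Perturb this point so that its spectrum is simple. Then perturb it on the corresponding real plane, keeping the determinant, so that this eigenvalue has argument $\pi p/q$ with $p$ odd. Lemma 2.3 applies. □

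## 5 Examples and Outlook

**Example 1** (Bloch equations). Consider a qubit satisfying condition (H), with finite relaxation times $T_1,T_2$ and an equilibrium Bloch vector of length $d$. By Theorem 2, every drive has a Floquet Lindbladian if and only if

$$T_1=T_2\qquad\text{and}\qquad d\le2/\pi .$$

For $d>0$ the controls do not commute with the dissipator, so by [1, Theorem 15] the Lie wedge is not a Lie semialgebra. The effective generators exist because they may leave that wedge. Indeed $|f_s(\omega)|>1$ for $\omega\ne0$, so the effective reset state can be purer than the actual one.

**Example 2** (Amplitude damping with a weak drive). Let $H(u)=\frac12\sigma_z+u\sigma_x$ with $|u|\le E$, and take the single Lindblad term $\sqrt\lambda\,\sigma_-$. This is the model studied numerically in [10] for sinusoidal drives. Corollary 4.1 applies for every $E>0$. Hence, for all sufficiently small $\lambda>0$, some drive of amplitude at most $E$ has no Floquet Lindbladian, and its period is bounded independently of $\lambda$.

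**Example 3** (Local noise). Let $D=D_A\otimes\mathrm{id}+\mathrm{id}\otimes D_B$ act on two subsystems, each of dimension at least two. For reset noise, $\langle Z,DZ\rangle/\langle Z,Z\rangle=-\gamma$ for all non-zero $Z\in\mathcal V$. For our $D$ and traceless Hermitian $P,Q$, the value of this quotient at $P\otimes Q$ is the sum of its values at $P\otimes\mathbb 1$ and $\mathbb 1\otimes Q$. This forces $\gamma=0$. Under condition (H), all non-Hamiltonian noise of this form therefore admits drives of arbitrarily short period without a Floquet Lindbladian.

**Example 4** (The conjugation in Theorem 1 is needed). Let $H(u)=\sigma_x+u\sigma_z$ with $|u|\le1$. Let $S=\operatorname{diag}(1,1,1+\lambda)$ in Bloch coordinates, with small $\lambda>0$, and put

$$D:=SX_{\sigma_x}S^{-1}-X_{\sigma_x}+c\lambda\Delta .$$

For a large constant $c$ this lies in $\mathfrak w^{LK}$ by Lemma 1.1(b). Since $S$ commutes with $X_{\sigma_z}$, we have $\mathfrak s_\Sigma=S\,\mathfrak k\,S^{-1}$. After increasing $c$, Theorem 1(b) gives $\mathbf P_\Sigma\subseteq\mathbf{TIM}$. Yet $D^\circ$ is not skew-symmetric, so $D$ is not reset noise. Thus Theorem 2(a) does not extend to all controllable systems.

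Three questions remain open. For $N\ge3$ the two bounds in Theorem 2 differ by a factor of less than $15$, and we have not determined the exact set of admissible reset states. In Theorem 1(b) we have not determined the least amount of white noise that suffices. Finally, strong noise without condition (H) is covered only under the assumptions of Proposition 4.2.
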